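# A converse to the Knight–Fu theorem: limit laws and moments of regularized estimators with an arbitrary penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which limit laws a regularized least-squares estimator can have when its penalty is an arbitrary non-random function of the parameter and the sample size. Suppose only that the scaled estimator converges in law at almost every parameter. Then, at almost every parameter, it is asymptotically the unpenalized estimator plus a constant, and its moments converge. For coordinatewise penalties the result extends to sparse parameters: apart from a null set of non-zero coefficient values, the possible limits are exactly those of Knight–Fu form. Sparse consistency then forces the oracle covariance and Akaike's bias correction. The classification holds for a class of locally asymptotically quadratic contrasts. We also characterize the sets on which an everywhere $\sqrt n$-consistent regularized least-squares estimator can have unbounded moments.

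**Keywords** Regularized least-squares estimation · Limit law · Moment convergence · Sparse estimation · Porosity

## 1 Introduction

Consider observations from the linear regression model
$$Y_i=\theta^\top X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\theta$ lies in the interior $\Theta^\circ$ of a compact convex set $\Theta\subset\mathbb R^p$ and $p$ is fixed. Whenever we refer to (1), the $X_i$ are non-random and bounded, $C_n:=n^{-1}\sum_{i\le n}X_iX_i^\top\to C_0>0$, and the $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Put $H_n(t):=\sum_{i\le n}(Y_i-t^\top X_i)^2$. We study a measurable minimizer
$$\hat\theta_n\in\operatorname*{argmin}_{t\in\Theta}\{H_n(t)+\pi_n(t)\},\qquad \hat w_n:=\sqrt n(\hat\theta_n-\theta). \tag{2}$$
A *penalty* is any sequence of non-random lower semicontinuous functions $\pi_n:\Theta\to[0,\infty]$, none identically $\infty$. We set $\pi_n=\infty$ outside $\Theta$. The penalty is *separable* if
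$$\Theta=I^p,\quad I=[-T,T],\qquad \pi_n(t)=\sum_{j=1}^p\mathfrak p_n(t_j),\qquad \mathfrak p_n\ge \mathfrak p_n(0)=0.$$
In that case we write $\theta=(z,\rho)$, where $z$ collects the zero coordinates and $\rho$ the $p_1$ non-zero ones, and we split $\hat\theta_n=(\hat z_n,\hat\rho_n)$ accordingly.

Shimizu (2017) gave growth and continuity conditions on $\mathfrak p_n$ that yield the polynomial type large deviation inequality (PLDI) of Yoshida (2011),
$$\sup_{r>0}\sup_n r^LP_\theta(|\hat w_n|\ge r)<\infty. \tag{3}$$
Moment convergence follows when $\hat w_n$ also converges in law to some unspecified random vector. His examples are the sparse bridge (Radchenko 2005), the SCAD (Fan and Li 2001) and the Seamless-$L_0$ (Dicker et al. 2013). These penalties are quite different, yet in each case $\sqrt n(\hat\rho_n-\rho)$ behaves like the oracle estimator shifted by a constant. Two questions arise. Can any other limit be obtained by a different choice of $\mathfrak p_n$? And once a limit law exists, are conditions on $\mathfrak p_n$ needed for the moments at all?

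We show that, outside a null set of parameters, the answer to both questions is no. For a separable penalty, the possible limits are exactly the minimizers of
$$\mathbb U_\theta(w):=-2\Delta[w]+\Gamma[w,w]+\sum_{j:\,\theta_j=0}\varphi(w_j)+2\sum_{j:\,\theta_j\ne0}b(\theta_j)w_j. \tag{4}$$
Here $\Delta[w]=\Delta^\top w$ and $\Gamma[w,w']=w^\top\Gamma w'$. In the model (1), $\Gamma=C_0$ and $\Delta\sim N_p(0,\sigma^2C_0)$. The functions $\varphi$ and $b$ of one variable do not depend on $\theta$. Knight and Fu (2000) found limits of this form for the bridge penalties.

Earlier work proceeds from a class of penalties to a limit theorem. Hejný et al. (2024, 2025) extend the Knight–Fu theorem to convex penalties of order $\sqrt n$. Umezu et al. (2019) obtain limit laws, moment convergence and the AIC bias for penalties $\sqrt n\sum_jp_\lambda(t_j)$ in generalized linear models. Masuda and Shimizu (2017) and Kinoshita and Yoshida (2019) prove the PLDI for general contrasts, with penalties that are weighted copies of a fixed function regular away from the origin. These last two papers allow random weights and several rates, which we do not. Some restriction of this kind is unavoidable, since every estimator has the form (2) with a random penalty.

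The closest result known to us in the converse direction is the almost everywhere convolution theorem (van der Vaart 1998, Theorem 8.9). In a regular parametric model, it says that the limit law of any estimator is, at almost every parameter, the efficient normal law convolved with another law. For penalized likelihood under our conditions, the other law turns out to be a point mass. Our argument does not need the contrast to be a likelihood. The results are pointwise in $\theta$, as they must be for sparse estimators (Leeb and Pötscher 2008).

Section 2 shows that tightness implies moment bounds almost everywhere. Section 3 classifies the limit laws. Section 4 characterizes the sets on which the moment bounds can fail, and Sect. 5 contains examples.

We close this section with our conditions and two quoted results. In Sects. 2 and 3, $H_n$ may be any random continuous function on $\Theta$, in a model $(P_\theta)_{\theta\in\Theta^\circ}$. For $\theta+w/\sqrt n\in\Theta$, put $\mathbb M_n(w;\theta):=H_n(\theta+w/\sqrt n)-H_n(\theta)$. The conditions involve only this unpenalized field.

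**[B1]** There are constants $0<c\le K<\infty$ such that, for every $\theta\in\Theta^\circ$ and some $P_\theta$-tight sequence $V_n=V_n(\theta)\ge0$,
$$c|w|^2-V_n^2\le\mathbb M_n(w;\theta)\le K|w|^2+V_n^2\qquad\text{for all }n\text{ and }w.$$

**[B2]** For every $\theta\in\Theta^\circ$ there are a non-random symmetric matrix $\Gamma=\Gamma(\theta)\ge c\,\mathrm{Id}$ and random vectors $\Delta_n\xrightarrow{\mathcal L}\Delta$, where $\Delta$ has a positive density on $\mathbb R^p$, such that under $P_\theta$
$$\sup_{|w|\le R}\big|\mathbb M_n(w;\theta)+2\Delta_n[w]-\Gamma[w,w]\big|\xrightarrow{P}0\qquad\text{for all }R>0.$$

In the model (1) we have $\mathbb M_n(w;\theta)=-2\Delta_n[w]+C_n[w,w]$ with $\Delta_n=n^{-1/2}\sum_i\epsilon_iX_i$. Both conditions hold, and $V_n$ can be taken to be a constant multiple of $1+|\Delta_n|$.

Functions $\psi_n:\mathbb R^d\to[-\infty,\infty]$ *epi-converge* to $\psi$ if $\liminf\psi_n(w_n)\ge\psi(w)$ whenever $w_n\to w$, and every $w$ admits a sequence $w_n\to w$ with $\psi_n(w_n)\to\psi(w)$.

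**Theorem A** (Rockafellar and Wets 1998, Theorem 7.6) *Every sequence of functions $\mathbb R^d\to[-\infty,\infty]$ has an epi-convergent subsequence. The limit, possibly identically $\infty$, is lower semicontinuous.*

**Theorem B** (McCann 1995) *Let $\Delta$ have a density on $\mathbb R^p$, and let $g,\tilde g:\mathbb R^p\to\mathbb R$ be convex. If $\nabla g(\Delta)$ and $\nabla\tilde g(\Delta)$ have the same law, then they are equal almost surely.*

## 2 Moment convergence

Call $\theta\in\Theta^\circ$ *flat* for the penalty if there are *base points* $\theta_n=\theta+O(n^{-1/2})$ in $\Theta$ with the following property. For every $\eta>0$ there is $A_\eta<\infty$ such that
$$\pi_n(t)\ge\pi_n(\theta_n)-\eta\, n|t-\theta|^2-A_\eta\qquad(t\in\Theta,\ n\ge A_\eta). \tag{5}$$
This forces $\pi_n(\theta_n)<\infty$ for large $n$. For $\kappa>0$, we will use the finite continuous functions
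$$e_n^\kappa(x):=\min_{t\in\Theta}\{\pi_n(t)+\kappa n|t-x|^2\},\qquad x\in\mathbb R^p.$$

**Theorem 1** *Assume* [B1].

(i) *If $\theta$ is flat, there is a constant $A=A(\theta)$ such that*
$$|\hat w_n|\le A(1+V_n)\qquad\text{for all }n. \tag{6}$$
*In particular, the PLDI (3) holds if $\sup_nE_\theta[V_n^L]<\infty$.*

(ii) *If $(\hat w_n)$ is $P_\theta$-tight for almost every $\theta$, then almost every $\theta$ is flat. If it is tight for every $\theta\in\Theta^\circ$, the set of non-flat points is also nowhere dense.*

(iii) *For a separable penalty, the set of flat points is $G^p$ for some $G\subset I^\circ$ containing $0$. In the two cases of* (ii), *the set $I^\circ\setminus G$ is respectively null, and null and nowhere dense.*

*Proof* (i) Let $w_n:=\sqrt n(\theta_n-\theta)$. Compare $\hat\theta_n$ with $\theta_n$ in (2), and use [B1] and (5) with $\eta=c/2$. For large $n$ this gives
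$$\tfrac c2|\hat w_n|^2\le K|w_n|^2+2V_n^2+A_{c/2}.$$
For the finitely many remaining $n$, use $|\hat w_n|\le\sqrt n\operatorname{diam}\Theta$.

(ii) Write $e_n=e_n^K$. Let $F_m$ be the set of $y\in\Theta$ such that, for every $n\ge m$, some $s\in\Theta$ satisfies
$$\sqrt n|s-y|\le m,\qquad \pi_n(s)\le e_n(y)+m. \tag{7}$$
The sets $F_m$ increase with $m$, and they are closed by compactness and lower semicontinuity. Inserting $s$ into the definition of $e_n(x)$ gives
$$e_n(x)\le e_n(y)+2Kn|x-y|^2+m+2Km^2\qquad(y\in F_m,\ x\in\mathbb R^p,\ n\ge m). \tag{8}$$

First, we show that tightness at $\theta$ implies $\theta\in\bigcup_mF_m$. Choose $R$ such that $\{|\hat w_n|\le R,\ V_n\le R\}$ has positive probability for every $n$. Let $s$ be the value of $\hat\theta_n$ at one outcome in this event. By (2) and [B1],
$$\pi_n(s)\le\pi_n(t)+Kn|t-\theta|^2+2R^2\qquad(t\in\Theta).$$
This is (7) with $y=\theta$ and $m\ge R\vee2R^2$. Hence $\bigcup_mF_m$ has full measure in $\Theta$, and in particular it is dense.

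Second, we improve the constant $K$ to an arbitrary $\eta$. This is a version of the classical passage from $O$ to $o$ at density points (cf. Calderón and Zygmund 1961). Let $\theta\in F_m\cap\Theta^\circ$ be a Lebesgue density point of $F_m$, and fix $k\in\mathbb N$. There is $r>0$ such that $\operatorname{dist}(y,F_m)\le|y-\theta|/k$ whenever $|y-\theta|\le r$. By compactness, some $F_l$ with $l\ge m$ is an $(r/k)$-net of $\Theta$. Thus
$$\operatorname{dist}(y,F_l)\le|y-\theta|/k\qquad\text{for all }y\in\Theta.$$
Given $t\in\Theta$, put $x_0=\theta$ and choose $x_i\in F_l$ within $|t-\theta|/k$ of $\theta+i(t-\theta)/k$ for $i=1,\dots,k$. Then
$$|x_i-x_{i-1}|\le\frac{3|t-\theta|}k,\qquad e_n(x_k)\le\pi_n(t)+\frac{Kn|t-\theta|^2}{k^2}.$$
Let $\theta_n$ be the point given by (7) for $y=\theta$. Apply (8), with $l$ in place of $m$, to each pair $(x,y)=(x_{i-1},x_i)$ and add. For $n\ge l$ we obtain
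$$\pi_n(\theta_n)\le e_n(\theta)+m\le\pi_n(t)+\frac{19K}{k}\,n|t-\theta|^2+k(l+2Kl^2)+m.$$
Since $k$ is arbitrary and $\theta_n$ does not depend on $k$, the point $\theta$ is flat. The Lebesgue density theorem now gives the first claim.

If tightness holds everywhere, the closed sets $F_m$ cover $\Theta^\circ$. By Baire's theorem, the union of their interiors is dense in $\Theta^\circ$. This open set consists of flat points, which gives the second claim.

(iii) Let $G$ be the set of flat points of the one-dimensional penalty $(\mathfrak p_n)$. It contains $0$, with base points $0$, because $\mathfrak p_n\ge\mathfrak p_n(0)$. Adding (5) over the coordinates shows that every point of $G^p$ is flat. Conversely, if $\theta$ is flat, apply (5) to those $t$ that differ from $\theta_n$ only in the $j$th coordinate. This shows $\theta_j\in G$. Finally, no point of $(I^\circ\setminus G)\times(I^\circ)^{p-1}$ is flat, so the last claim follows from (ii). □

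## 3 Limit laws

At a flat point $\theta$, define for large $n$
$$\psi_n(w):=\pi_n(\theta+w/\sqrt n)-\pi_n(\theta_n).$$
A *tangent* at $\theta$ is an epi-limit of a subsequence of $(\psi_n)$. By Theorem A, every subsequence has a further subsequence that produces a tangent. For a positive definite matrix $Q$, put
$$\psi^Q(x):=\inf_w\{\psi(w)+Q[w-x,w-x]\}.$$
We first record the form of the standard argmin argument that we need.

**Lemma 1** *Assume* [B1] *and* [B2]. *Let $\theta$ be flat, and let $\psi$ be the tangent along some subsequence. The following hold along that subsequence.*

(i) *The infimum defining $\psi^Q$ is attained, $\psi^Q$ is finite and continuous, and $\psi_n^Q\to\psi^Q$ pointwise.*

(ii) *The function $g(\delta):=\sup_w\{\delta[w]-\frac12\Gamma[w,w]-\frac12\psi(w)\}$ is finite and convex. For almost every $\delta$, the unique minimizer of $w\mapsto-2\delta[w]+\Gamma[w,w]+\psi(w)$ is $\nabla g(\delta)$. Moreover,*
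$$(\Delta_n,\hat w_n)\xrightarrow{\mathcal L}(\Delta,\nabla g(\Delta)).$$

*Proof* By (5), $\psi_n(w)\ge-\eta|w|^2-A_\eta$ for $n\ge A_\eta$. Also, $\psi_n$ vanishes along the bounded sequence $\sqrt n(\theta_n-\theta)$. Hence $\psi$ obeys the same lower bounds and is finite somewhere. It follows that $\psi^Q(x)$ is finite and attained, and that the minimizers in $\psi_n^Q(x)$ stay bounded. The two halves of the definition of epi-convergence then give $\psi_n^Q(x)\to\psi^Q(x)$. The function $\psi^Q(x)-Q[x,x]$ is finite and concave, hence continuous. This proves (i).

Likewise, $g$ is finite and convex, and its supremum is attained. Every maximizer is a subgradient of $g$ at $\delta$, so it equals $\nabla g(\delta)$ wherever $g$ is differentiable.

Put $q_n(\delta,w):=-2\delta[w]+\Gamma[w,w]+\psi_n(w)$, and define $q$ in the same way from $\psi$. By (6), $(\hat w_n)$ is tight. Therefore [B2] gives a sequence $R_n\to\infty$ such that
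$$q_n(\Delta_n,\hat w_n)-\inf_{|w|\le R_n}q_n(\Delta_n,w)\xrightarrow{P}0. \tag{9}$$
Let $(\Delta,\hat w)$ be any subsequential weak limit of $(\Delta_n,\hat w_n)$. The left side of (9) is a Borel function of $(\Delta_n,\hat w_n)$. By Skorokhod's representation and a further extraction, we may thus assume that both $(\Delta_n,\hat w_n)\to(\Delta,\hat w)$ and (9) hold almost surely. For any $w$, choose $w_n\to w$ with $\psi_n(w_n)\to\psi(w)$. Then
$$q(\Delta,\hat w)\le\liminf q_n(\Delta_n,\hat w_n)\le\lim q_n(\Delta_n,w_n)=q(\Delta,w).$$
Since $\Delta$ has a density, $\hat w=\nabla g(\Delta)$ almost surely. □

At a single parameter, the tangent can be a highly non-linear function. The next theorem shows that the existence of limit laws rules this out almost everywhere.

**Theorem 2** *Assume* [B1] *and* [B2], *and let the penalty be arbitrary. Suppose that $\hat w_n$ converges in law under $P_\theta$ for almost every $\theta$. Then there is a measurable $\Upsilon:\Theta^\circ\to\mathbb R^p$ such that the following hold at almost every $\theta$. The point $\theta$ is flat, every tangent at $\theta$ has the form $2\Upsilon(\theta)[w]+\mathrm{const}$, and*
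$$\hat w_n=\Gamma^{-1}\big(\Delta_n-\Upsilon(\theta)\big)+o_p(1). \tag{10}$$

*Proof* By Theorem 1, there is a set $S$ of full measure consisting of flat points at which $\hat w_n$ converges in law. Put $Q:=(c/2)\mathrm{Id}$ and
$$f_n(\theta,x):=e_n^{c/2}(\theta+x/\sqrt n)-e_n^{c/2}(\theta),\qquad \theta,x\in\mathbb R^p.$$
At a flat point, $f_n(\theta,x)=\psi_n^Q(x)-\psi_n^Q(0)$ for any choice of base points.

First, we show that $f_n(\theta,x)$ converges for every $\theta\in S$ and every $x$. Let $\psi,\tilde\psi$ be two tangents at $\theta$, with associated convex functions $g,\tilde g$. By Lemma 1, both $\nabla g(\Delta)$ and $\nabla\tilde g(\Delta)$ have the limit law of $\hat w_n$. Theorem B and the positivity of the density of $\Delta$ give $\nabla g=\nabla\tilde g$ Lebesgue almost everywhere. Hence $g-\tilde g$ is constant. Since
$$\psi^\Gamma(x)=\Gamma[x,x]-2g(\Gamma x),$$
the difference $\psi^\Gamma-\tilde\psi^\Gamma$ is constant as well.

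We now replace $\Gamma$, which may depend on $\theta$, by $Q$. The matrix $Q':=(Q^{-1}-\Gamma^{-1})^{-1}$ is positive definite, and
$$\min_y\{\Gamma[w-y,w-y]+Q'[y-x,y-x]\}=Q[w-x,w-x].$$
Thus $\psi^Q=(\psi^\Gamma)^{Q'}$, and $\psi^Q-\tilde\psi^Q$ is constant. By Theorem A and Lemma 1(i), the whole sequence converges:
$$f_n(\theta,x)\to f(\theta,x):=\psi^Q(x)-\psi^Q(0), \tag{11}$$
where $\psi$ is any tangent at $\theta$. The limit is measurable in $\theta$ and continuous in $x$.

Second, we show that $f(\theta,\cdot)$ is linear for almost every $\theta$. We use the translation device of Bahadur (1964) together with the identity
$$f_n(\theta+y/\sqrt n,\,x)=f_n(\theta,x+y)-f_n(\theta,y). \tag{12}$$
Fix $x$ and $y$, and put $h_n:=\arctan f_n(\cdot,x)$ and $h:=\arctan f(\cdot,x)$. For a compact set $D\subset\Theta^\circ$ and large $n$,
$$\|h_n(\cdot+y/\sqrt n)-h\|_{L^1(D)}\le\|h_n-h\|_{L^1(\Theta^\circ)}+\|h(\cdot+y/\sqrt n)-h\|_{L^1(D)}.$$
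The right side tends to zero, by bounded convergence and the continuity of translations in $L^1$. Hence the left side of (12) converges to $f(\theta,x)$ locally in measure. Comparing with (11), we get
$$f(\theta,x+y)=f(\theta,x)+f(\theta,y)\qquad\text{for almost every }\theta.$$
Outside one null set, this holds for all $x,y\in\mathbb Q^p$. By continuity, $f(\theta,x)=2\Upsilon(\theta)[x]$ there, with $\Upsilon$ measurable.

Third, we recover the tangent. Fix such a $\theta$ and a tangent $\psi$, and let $w_x$ attain the infimum in $\psi^Q(x)$. The smooth function
$$y\mapsto\psi(w_x)+\tfrac c2|w_x-y|^2-\psi^Q(0)-2\Upsilon[y]$$
is non-negative and vanishes at $y=x$. Its gradient therefore vanishes at $x$, which means $w_x=x-2\Upsilon/c$. Consequently
$$\psi(x-2\Upsilon/c)=\psi^Q(0)+2\Upsilon[x]-2|\Upsilon|^2/c\qquad\text{for all }x.$$
So $\psi$ is affine with gradient $2\Upsilon$, and $\nabla g(\delta)=\Gamma^{-1}(\delta-\Upsilon)$. As this holds for every tangent, Lemma 1(ii) gives (10). □

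Sparse parameters form a null set, so Theorem 2 says nothing about them directly. For separable penalties they are covered by the following classification. We say that $\theta\in\Theta^\circ$ *avoids* a set $N\subset I$ if none of its coordinates belongs to $N$.

**Theorem 3** *Assume* [B1] *and* [B2] *with $\Theta=I^p$.*

(i) *Let the penalty be separable, and let $\hat w_n$ converge in law for almost every $\theta$. Then there are a null set $N\subset I\setminus\{0\}$, a measurable $b:I\to\mathbb R$, and a lower semicontinuous $\varphi:\mathbb R\to[0,\infty]$ with $\varphi(0)=0$, such that the following hold at every $\theta$ avoiding $N$.*

- (a) *The bound (6) holds.*
- (b) *If $\hat w_n$ converges in law at $\theta$, its limit is the almost surely unique minimizer of the field $\mathbb U_\theta$ in (4).*
- (c) *If $\sqrt n\hat z_n\xrightarrow{P}0$ at $\theta$, then*
$$\sqrt n(\hat\rho_n-\rho)=\Gamma_{\rho\rho}^{-1}\big(\Delta_{n,\rho}-b(\rho)\big)+o_p(1).$$
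*Here the subscript $\rho$ selects the non-zero coordinates of $\theta$, and $b$ acts coordinatewise.*

(ii) *Conversely, for every such pair $(\varphi,b)$ there are a separable penalty and a null set $N\subset I\setminus\{0\}$ such that $\hat w_n\xrightarrow{\mathcal L}\operatorname{argmin}\mathbb U_\theta$ at every $\theta$ avoiding $N$.*

*Proof* (i) Take $G$ from Theorem 1. Fix one-dimensional base points for each $a\in G$, using $0$ for $a=0$, and use them coordinatewise on $G^p$. If the coordinate functions have tangents $\psi_1,\dots,\psi_p$ along a common subsequence, then the definition of epi-convergence shows that $\sum_j\psi_j(w_j)$ is the tangent at $\theta$ along it. By Theorem A, any subsequence can be refined to one of this kind.

Let $G_1$ be the set of $a\in G\setminus\{0\}$ for which there is a number $b(a)$ such that every tangent of $(\mathfrak p_n)$ at $a$ is $v\mapsto2b(a)v+\mathrm{const}$. A sum $\sum_j\psi_j(w_j)$ is affine only if each summand is. Theorem 2 therefore shows that, for almost every $\theta$, all $\theta_j$ belong to $G_1$ and $b(\theta_j)=\Upsilon_j(\theta)$. By Fubini's theorem, $N:=I\setminus(G_1\cup\{0\})$ is null, and $b$, extended by zero, is measurable.

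Choose one tangent $\varphi$ of $(\mathfrak p_n)$ at $0$. It is lower semicontinuous and satisfies $\varphi\ge\varphi(0)=0$.

Now let $\theta$ avoid $N$. It is flat, which gives (a). Along a refinement of the subsequence defining $\varphi$, the tangent at $\theta$ equals the last two sums in (4), up to a constant. Lemma 1 gives (b).

For (c), every subsequential limit of $(\Delta_n,\hat w_n)$ has the form $(\Delta,\operatorname{argmin}\mathbb U_\theta)$, possibly with another tangent at $0$ in place of $\varphi$. By assumption, the $z$-part of this minimizer is zero. Its $\rho$-part then minimizes $-2\Delta_\rho[v]+\Gamma_{\rho\rho}[v,v]+2b(\rho)[v]$, and so equals $\Gamma_{\rho\rho}^{-1}(\Delta_\rho-b(\rho))$. This proves (c).

(ii) Choose smooth functions $B_n\ge0$ on $I$ with $B_n'\to2b$ almost everywhere. By repeating terms of this sequence, we may assume $\sup_I(|B_n|+|B_n''|)=o(\sqrt n)$. Define
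$$\mathfrak p_n(t):=\begin{cases}\varphi(\sqrt n\,t)&(|t|<n^{-1/4}),\\ \sqrt n\,B_n(t)&(|t|>n^{-1/4}),\end{cases}$$
and take the smaller of the two values at $|t|=n^{-1/4}$. This is a separable penalty, and its only tangent at $0$ is $\varphi$.

Let $a\in I^\circ\setminus\{0\}$ satisfy $B_n'(a)\to2b(a)$, and write $v=\sqrt n(t-a)$. Uniformly over $|t|>n^{-1/4}$,
$$\mathfrak p_n(t)-\mathfrak p_n(a)=B_n'(a)v+o(1)v^2.$$
For $|t|\le n^{-1/4}$, the difference is at least $-\sqrt nB_n(a)=-o(1)v^2$. Hence $a$ is flat with base points $a$, and its only tangent is $2b(a)v$. Lemma 1 completes the proof. □

**Corollary 1** *Consider the model (1) with $E|\epsilon_1|^q<\infty$ for some $q\ge2$. Let the penalty be separable, and let $\hat w_n$ converge in law for almost every $\theta$. At every $\theta$ avoiding the null set $N$ of Theorem 3, the sequence $|\hat w_n|^q$ is uniformly integrable. If in addition $P_\theta(\hat z_n=0)\to1$, then, with $B_0:=(C_0)_{\rho\rho}$,*
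$$\sqrt n(\hat\rho_n-\rho)\xrightarrow{\mathcal L}N_{p_1}\big(-B_0^{-1}b(\rho),\ \sigma^2B_0^{-1}\big),\qquad E_\theta|\sqrt n\hat z_n|^q\to0,$$
$$\sum_{i=1}^n\operatorname{Cov}_\theta\big(Y_i,\hat\theta_n^\top X_i\big)\to\sigma^2p_1. \tag{13}$$

*Proof* The Marcinkiewicz–Zygmund inequality gives $\|\Delta_n\|_{L^k}\le A_k\|\epsilon_1\|_{L^k}$ for $k\ge2$. Split $\epsilon_i$ into a bounded centered part and a centered part of small $L^q$ norm. Applying the inequality to each part shows that $|\Delta_n|^q$ is uniformly integrable. By (6), so are $|\hat w_n|^q$ and $\Delta_n[\hat w_n]$.

The first two limits now follow from Theorem 3(i)(c). The sum in (13) equals $E_\theta[\Delta_n[\hat w_n]]$, which converges to $E[\Delta_\rho^\top B_0^{-1}(\Delta_\rho-b(\rho))]=\sigma^2p_1$. □

Twice the sum in (13) is the amount by which the residual sum of squares underestimates the prediction error on average. Akaike's correction $2\sigma^2p_1$ is thus asymptotically valid for every penalty covered by the corollary, with only a finite noise variance.

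**Remark 1** The null set cannot be dropped from either the limit law or the moment bound. Let $p=1$, $X_i=1$, $\epsilon_i\sim N(0,1)$ and $I=[-2,2]$. The penalty $\sqrt n(|t|-1)_+$ has the non-affine tangent $v_+$ at $\theta=1$, and the limit law there is not normal.

For the moments, put $c_n:=1+n^{-1/4}+(\log n)^{1/4}n^{-1/2}$ and $\mathfrak p_n(t):=\sqrt n\,1\{t\notin\{0,c_n\}\}$. For large $n$ and sample mean $\bar Y\in I$, the estimator is almost surely $0$ if $|\bar Y|<n^{-1/4}$, $c_n$ if $|\bar Y-c_n|<n^{-1/4}$, and $\bar Y$ otherwise. It has the oracle property at every $\theta$. At $\theta=1$, however, $|\hat w_n|\ge n^{1/4}$ with probability $n^{-o(1)}$, so every moment diverges. This penalty satisfies condition (11) of Shimizu (2017), and it satisfies his condition (12) for each fixed increment. The latter condition must therefore be read uniformly in the increment, which is how his proof uses it.

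## 4 Exceptional sets

We now determine exactly where moments can be unbounded in the model (1), for penalties that need not be separable. A set $E$ is *strongly porous* at $\theta$ if there are open balls $B(y_k,R_k)$ disjoint from $E$ with $\theta\ne y_k\to\theta$ and $R_k/|y_k-\theta|\to1$. See Zajíček (2005) for background on porosity.

**Theorem 4** *Consider the model (1), where $\epsilon_1$ has moments of all orders. For $N\subset\Theta^\circ$, the following are equivalent.*

(a) *Every non-empty $E\subset N$ has a non-empty relatively open subset at each point of which $E$ is strongly porous.*

(b) *For some penalty, $(\hat w_n)$ is tight at every $\theta\in\Theta^\circ$, while $\sup_nE_\theta|\hat w_n|^q=\infty$ for all $\theta\in N$ and all $q>0$.*

(c) *For some penalty, $(\hat w_n)$ is tight at every $\theta\in\Theta^\circ$, while at each $\theta\in N$ the PLDI (3) fails for some $L$.*

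*Proof* We may ignore the finitely many $n$ for which $C_n$ is singular. Write $\|w\|_n^2:=C_n[w,w]$, also for $n=0$, and put $\zeta_n:=C_n^{-1}\Delta_n$. Let
$$\mathcal T_n(x):=\operatorname*{argmin}_{t\in\Theta}\{n\|t-x\|_n^2+\pi_n(t)\}.$$
Then $\hat\theta_n\in\mathcal T_n(\theta+\zeta_n/\sqrt n)$. The graph of $\mathcal T_n$ is closed. Adding two minimizing inequalities gives the familiar monotonicity property
$$C_n[t-t',x-x']\ge0\qquad\big(t\in\mathcal T_n(x),\ t'\in\mathcal T_n(x')\big). \tag{14}$$
It is clear that (b) implies (c).

*(c) implies (a).* Let $F_m'$ be the set of $y\in\Theta$ such that, for every $n\ge m$, there are $x'$ and $t'\in\mathcal T_n(x')$, both within $m/\sqrt n$ of $y$. These sets are closed, and by tightness they cover $\Theta^\circ$. We claim that each $F_m'$ is strongly porous at each $\theta\in N$.

All moments of $\zeta_n$ are bounded. Since (3) fails at $\theta$, there must be $n_k$, $x_k$ and $t_k\in\mathcal T_{n_k}(x_k)$ such that
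$$\ell_k:=|t_k-\theta|\ge k s_k,\qquad s_k:=|x_k-\theta|+n_k^{-1/2}.$$
As $\Theta$ is bounded, $s_k\to0$. Put $r_k:=(s_k\ell_k)^{1/2}$. Then $r_k\to0$, $s_k=o(r_k)$ and $r_k=o(\ell_k)$. We may assume that $(t_k-\theta)/\ell_k$ converges to a unit vector $u$.

Take $y\in F_m'$ with $|y-\theta|\le2r_k$, and let $(x',t')$ be its pair for $n=n_k$. Uniformly in such $y$,
$$t_k-t'=\ell_k(u+o(1)),\qquad x_k-x'=\theta-y+o(r_k).$$
With $\nu:=C_0u/|C_0u|$, inequality (14) gives $\nu[y-\theta]\le\delta_kr_k$ for some positive $\delta_k\to0$. So the ball $B(\theta+r_k\nu,(1-\delta_k)r_k)$ misses $F_m'$, and the claim follows.

Let $E\subset N$ be non-empty. Baire's theorem in $\bar E\cap\Theta^\circ$ gives an open set $U$ and an index $m$ with $\emptyset\ne U\cap\bar E\subset F_m'$. By the claim, $E$ is strongly porous at each point of $U\cap E$.

*(a) implies (b).* We first construct increasing compact sets $D_m$ with union $\Theta$ such that
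$$D_m\text{ is strongly porous at every point of }N\cap D_m. \tag{15}$$
Define compact sets $\Theta_\alpha$ by transfinite recursion, starting from $\Theta_0=\Theta$ and taking intersections at limit ordinals. Suppose $\Theta_\alpha\ne\emptyset$. If $N\cap\Theta_\alpha$ is not dense in $\Theta_\alpha$, let $\Theta_{\alpha+1}$ be its closure. Otherwise, (a) gives an open set $U_\alpha$ meeting $N\cap\Theta_\alpha$ such that $N\cap\Theta_\alpha$, and hence its closure $\Theta_\alpha$, is strongly porous at each point of $U_\alpha\cap N\cap\Theta_\alpha$. In this case let $\Theta_{\alpha+1}:=\Theta_\alpha\setminus U_\alpha$.

The sets decrease strictly, so they become empty at a countable ordinal. The layers $\Theta_\alpha\setminus\Theta_{\alpha+1}$ form a countable partition of $\Theta$ into $\sigma$-compact sets. If $\theta\in N$ lies in the layer $\alpha$, then the second case occurred, and $\Theta_\alpha$ is strongly porous at $\theta$.

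Enumerate the layers and write each as an increasing union of compact sets. Let $D_m$ be the union of the $m$th compact sets of the first $m$ layers. These finitely many compact sets are disjoint. Hence, near a point of $D_m$ in the layer $\alpha$, the set $D_m$ is contained in $\Theta_\alpha$. This proves (15).

Next, we define the penalty. With $\xi\sim N_p(0,\mathrm{Id})$ and a unit vector $e$, put
$$\beta_m:=P\big(|\sigma\xi-(m+2)e|\le\tfrac12\big)>0,\qquad h_m:=(m/\beta_m)^m\ge1.$$
Let $m(n)\ge1$ be determined by $n\equiv2^{m(n)-1}\pmod{2^{m(n)}}$. For $m=m(n)$, set
$$S_n:=\{t\in\Theta:\sqrt n\|t-y\|_n\ge h_m+m\text{ for all }y\in D_m\},\qquad \pi_n:=h_m^2\,1_{\Theta\setminus S_n}.$$
The set $S_n$ is closed, so this is a penalty.

To verify tightness, compare $\hat\theta_n$ with $\theta$:
$$\|\hat w_n-\zeta_n\|_n^2+\pi_n(\hat\theta_n)\le\|\zeta_n\|_n^2+h_m^2. \tag{16}$$
Thus $\|\hat w_n\|_n\le2\|\zeta_n\|_n+h_m$ always holds. Suppose that $\theta\in D_m$ and $\|\zeta_n\|_n\le m/2$. If $\hat\theta_n\in S_n$, the left side of (16) would be at least $(h_m+m/2)^2$, which is impossible. Hence $\pi_n(\hat\theta_n)=h_m^2$ and $\|\hat w_n\|_n\le2\|\zeta_n\|_n$. Combining the two bounds, if $\theta\in D_l$ and $\|\zeta_n\|_n\le l/2$, then
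$$\|\hat w_n\|_n\le l+\max_{m\le l}h_m,$$
whatever the value of $m(n)$. Since $(\zeta_n)$ is tight and $l$ can be taken arbitrarily large, $(\hat w_n)$ is tight.

Finally, let $\theta\in N\cap D_m$. Take balls $B(y_k,R_k)$ as provided by (15), and assume that $(y_k-\theta)/|y_k-\theta|\to\nu$. The set $\{n:m(n)=m\}$ is an arithmetic progression, so we can choose $n_k$ in it with
$$\sqrt{n_k}\,|y_k-\theta|\to\infty,\qquad\sqrt{n_k}\,(|y_k-\theta|-R_k)\to0.$$
Every compact subset of the half-space $\{w:\nu[w]>0\}$ then misses $\sqrt{n_k}(D_m-\theta)$ for large $k$.

Put $u:=C_0^{-1}\nu/\|C_0^{-1}\nu\|_0$ and $w_*:=(h_m+m+1)u$. The set $\{w:\|w-w_*\|_0\le h_m+m+\frac12\}$ lies in that half-space. Therefore $\theta+w_*/\sqrt{n_k}\in S_{n_k}$ for large $k$.

The event $\|\zeta_{n_k}-(m+2)u\|_0\le\frac12$ has probability tending to $\beta_m$. For large $k$, on this event, $\|\zeta_{n_k}-w_*\|_{n_k}<h_m$. The criterion at $\theta+w_*/\sqrt{n_k}$ is then smaller than at any point outside $S_{n_k}$. So $\hat\theta_{n_k}\in S_{n_k}$, and $\|\hat w_{n_k}\|_{n_k}\ge h_m$. For $m\ge1/q$ we conclude that
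$$\sup_nE_\theta\|\hat w_n\|_n^q\ge h_m^q\beta_m\ge m.$$
Since $\theta\in D_m$ for all large $m$, (b) follows. □

**Remark 2** The exceptional set can have Hausdorff dimension $p$. Let $E$ consist of the sums $\sum_id_i2^{-i}$ with $d_i\in\{0,1\}$ and $d_i=0$ whenever $k^3<i\le k^3+k$ for some $k$. The free digits have density one, so $E$ has dimension one. For each $k$, the set $E$ lies within $2^{-k^3-k}$ of $2^{-k^3}\mathbb Z$, so it is strongly porous at each of its points. A small copy of $E\times[0,1]^{p-1}$ in $\Theta^\circ$ therefore satisfies (a). On the other hand, no dense subset of a ball satisfies (a), even a countable one.

## 5 Examples

### 5.1 Sparse bridge, SCAD and Seamless-$L_0$

For folded concave penalties, the moment bound has no exceptional points.

**Corollary 2** *Assume* [B1]. *Let the penalty be separable, with $\mathfrak p_n$ finite, even, and non-decreasing and concave on $[0,T]$. The following are equivalent.*

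(a) *$(\hat w_n)$ is tight at almost every $\theta$.*

(b) *$\mathfrak p_n(T)=o(n)$, and $\mathfrak p_n(T)-\mathfrak p_n(a)=O(\sqrt n)$ for every $a\in(0,T)$.*

(c) *The bound (6) holds at every $\theta\in\Theta^\circ$.*

*Proof* Assume (a). By Theorem 1, there are arbitrarily small flat points $a>0$. Let $a_n$ be the base points of one of them. Taking $t=0$ in (5) gives $\mathfrak p_n(a_n)=o(n)$, and concavity gives $\mathfrak p_n(T)\le(T/a_n)\mathfrak p_n(a_n)=o(n)$. Taking $t=a_n-n^{-1/2}$ gives $\mathfrak p_n(a_n)-\mathfrak p_n(a_n-n^{-1/2})=O(1)$. By concavity, all slopes to the right of $a_n$ are $O(\sqrt n)$. This proves (b).

Assume (b), and let $a\in(0,T)$. By concavity, the slopes of $\mathfrak p_n$ on $[a/2,T]$ are at most $4\{\mathfrak p_n(a/2)-\mathfrak p_n(a/4)\}/a=O(\sqrt n)$. This gives (5) with base points $a$ for $|t|\ge a/2$. For $|t|<a/2$, (5) follows from $\mathfrak p_n(a)=o(n)$. By symmetry, every point of $I^\circ$ is flat, and Theorem 1 gives (c). Clearly (c) implies (a). □

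With the normalizations of Shimizu (2017), condition (b) reads as follows.

- For the bridge penalty $\lambda_n|t|^\gamma$ with $0<\gamma\le1$, it is $\lambda_n=O(\sqrt n)$.
- For the SCAD, which equals $n\lambda_n|t|$ on $|t|\le\lambda_n$ and the constant $n(\tau+1)\lambda_n^2/2$ on $|t|\ge\tau\lambda_n$, with $\tau>2$ fixed, it is $\lambda_n\to0$.
- For the Seamless-$L_0$ penalty $(2n\lambda_n/\log2)\log\{1+|t|/(|t|+\tau_n)\}$ with $\tau_n$ bounded, it is $\lambda_n\to0$ together with $\sqrt n\lambda_n\tau_n=O(1)$.

In the model (1) with $E|\epsilon_1|^L<\infty$ and $L\ge2$, each condition is necessary and sufficient for (3) to hold at every $\theta$. No polynomial decay of $\lambda_n$ is needed in the last two cases.

### 5.2 Other models

Let the covariates in (1) be i.i.d., independent of the noise, with moments of all orders and $C_0=E[X_1X_1^\top]>0$. Then [B2] holds, and [B1] holds with $V_n$ a constant multiple of
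$$1+|\Delta_n|+\sqrt n\,(1+|C_n|)\,1\{|C_n-C_0|>\lambda_{\min}(C_0)/2\}.$$
The last term is bounded in every $L^k$, because the event has probability $O(n^{-l})$ for all $l$.

For logistic or Poisson regression with cumulant function $\Lambda$, take $H_n(t)=2\sum_i\{\Lambda(t^\top X_i)-Y_it^\top X_i\}$. Assume that the design is non-random and bounded, that $C_n\to C_0>0$, and that $n^{-1}\sum_i\Lambda''(\theta^\top X_i)X_iX_i^\top\to\Gamma(\theta)$ for every $\theta$. On the relevant compact range, $\Lambda''$ is bounded above and away from zero. Taylor's formula then gives [B1] and [B2], with
$$\Delta_n=n^{-1/2}\sum_i\{Y_i-\Lambda'(\theta^\top X_i)\}X_i$$
and $V_n$ a constant multiple of $1+|\Delta_n|$. Theorems 1–3 therefore apply to all of these models.
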